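\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{coro}{\textbf{Corollary}}
\newtheorem{assum}{\textbf{Assumption}}
\newtheorem{defn}{\textbf{Definition}}
\newtheorem{props}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{problem}{\textbf{Problem}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\rvh}{\mathbf{h}}
\newcommand{\rvs}{\mathbf{s}}
\newcommand{\rvy}{\mathbf{y}}
\newcommand{\rmS}{\mathbf{S}}
\newcommand{\rmY}{\mathbf{Y}}

\begin{document}

\title{On a Second-Moment Proof of the Scaling Guarantee for Hyperparameter Estimation in Weakly-Dependent Network Dynamical Systems}
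\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large inhomogeneous networks are often fitted by adjusting a few hyperparameters until simulated population averages match recorded ones. Yu, Hou, Wang, Zhang, Feng and Lu proved a guarantee for this procedure when the $n$ nodes are $\beta$-mixing at rate $k^{-\lambda}$: an error of size $\epsilon$ has probability at most $Cn^{-\lambda/(1+2\lambda)}/\eta(\epsilon)$, where $\eta$ is the identifiability margin. Their proof combines a decomposition into matchings, a graph coloring, a recursive coupling and chaining. We give a short proof that needs none of these. The triangle inequality bounds the risk of the estimator by the squared fluctuation of a plain average. One grid and one telescoping identity then bound that fluctuation. The proof is self-contained, holds for every $\lambda>0$ with a constant independent of $n$ and $\epsilon$, and covers independent nodes at the same time. It also improves the rate to $n^{-\min(\lambda,1)}$ up to logarithms, and an example shows that this exponent is the best possible.
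\end{abstract}

\section{Introduction}\label{sec:intro}

Network models of epidemics and of neural activity have many nodes, each with its own parameters, but the available data are often only population averages such as an infection rate or a field potential. These data cannot determine the individual parameters. A hierarchical model therefore draws them from a distribution indexed by a low-dimensional hyperparameter $\rvh$. One simulates the network at candidate values of $\rvh$ and selects the value $\hat\rvh_n$ whose averages best match the record. The basic theoretical question is whether $\hat\rvh_n$ approaches the true value $\rvh^\star$ when the number of nodes $n$ grows and the observation window stays fixed.

Concentration of empirical risk minimizers has been studied for independent samples \cite{escande}, and maximal inequalities are available for stationary $\beta$-mixing samples \cite{deb}. The network problem was formulated by Yu, Hou, Wang, Zhang, Feng and Lu \cite{yu}. Their main result \cite[Theorem 2]{yu} states that, if the dependence between nodes at distance $k$ is $O(k^{-\lambda})$, then
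\begin{equation}\label{eq:target}
\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)
\le\frac{C_{\mathrm{WD}}}{\eta(\epsilon)}\,n^{-\lambda/(1+2\lambda)},
\end{equation}
where $\eta(\epsilon)$ is an identifiability margin. Their proof, the only one known to us, bounds the uniform distance between the squared loss and its expectation. Expanding the square produces a sum over nodes and a sum over pairs of nodes. The pairs are partitioned into matchings, and each matching is colored into well-separated classes. Each class is then coupled to an independent family, Dudley's entropy bound is applied, and the separation is optimized.

This paper proves \eqref{eq:target} without expanding the loss. The loss is the squared length of a residual vector whose mean vanishes at $\rvh^\star$. If $W$ is the largest deviation of the residual from its mean, the triangle inequality shows that the expected risk of $\hat\rvh_n$ is at most $5\E W^2$. No sum over pairs appears. Moreover, the bound is quadratic in $W$, so a logarithmic loss in estimating $W$ is harmless, and a single grid can replace chaining. On the grid, a telescoping identity writes the squared $\ell_p$ norm of the sum over nodes as a sum of terms that the definition of $\beta$-mixing bounds directly. Besides elementary calculus, the proof uses only the inequalities of Gronwall, H\"older and Markov.

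The ingredients have earlier sources. The triangle-inequality argument is classical for minimum distance and simulation estimators \cite{wolfowitz,pakes}. Ch\'erief-Abdellatif and Alquier \cite{cherief} combined it with a Hilbert-space variance bound for dependent data. Their model term is deterministic, whereas ours is simulated and must be controlled uniformly in $\rvh$. Replacing a maximum of $N$ coordinates by the smooth $\ell_p$ norm with $p\approx\log N$ is due to Nemirovski \cite{nemirovski,dumbgen}. Our Lemma \ref{le:moment} is not a new inequality: it follows from a theorem of Dedecker and Merlev\`ede \cite[Theorem 2.1]{dm}, who extended telescoping arguments of Rio \cite{rio} and of Dedecker and Doukhan \cite{dd} to smooth Banach spaces. We prove the case we need directly, by deleting neighborhoods of a node as in Stein's method \cite{stein}. Our contribution is to show that these elementary steps suffice for \eqref{eq:target}, and that they give the optimal exponent.

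Section \ref{sec:problem} describes the estimation problem. Section \ref{sec:prelim} lists the assumptions and reduces the problem to $\E W^2$, which is bounded in Section \ref{sec:moment}. The guarantees for independent and weakly-dependent nodes follow in Sections \ref{sec:ind} and \ref{sec:wd}, and Section \ref{sec:conclusion} concludes. The appendices remove a logarithm and prove sharpness. Neither is needed for \eqref{eq:target}.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \cite{yu}. Let $\gH\subset\R^h$ be the hyperparameter space, with a metric $d$ that lies between two positive constant multiples of the Euclidean metric. For $\rvh\in\gH$, the node states $\rmS_n(t;\rvh)=(\rvs_1(t;\rvh),\dots,\rvs_n(t;\rvh))$ solve
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\rmS_n(t;\rvh)=\mathbf g_n\bigl(t,\rmS_n(t;\rvh),\theta(\rvh)\bigr),\qquad 0\le t\le T.
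\end{equation}
The initial state $\rmS_n(0;\rvh)$ and the node parameters $\theta(\rvh)$ are random, and one random seed generates them for all $\rvh$. The recorded states $\rvs_i^\star(t)$ come from an independent run at the true value $\rvh^\star\in\gH$. In particular, $\rvs_i^\star(t)$ has the same law as $\rvs_i(t;\rvh^\star)$. This law may depend on $i$, $t$ and $n$. A norm without a subscript is Euclidean.

\begin{problem}[\textbf{Hyperparameter Estimation from Population Averages}]\label{prob}
Given observation maps $\phi_t$ with values in $\R^{r_t}$, the simulated and recorded observations are
\begin{equation*}
\rvy_t(\rvh)=\frac1n\sum_{i=1}^n\phi_t(\rvs_i(t;\rvh)),\qquad
\rvy_t^\star=\frac1n\sum_{i=1}^n\bigl\{\phi_t(\rvs_i^\star(t))+\omega_{t,i}\bigr\},\qquad t=1,\dots,T.
\end{equation*}
The noises $\omega_{t,i}$ are centered Gaussian vectors with covariance $\sigma_t^2I_{r_t}$, independent across $i$ and independent of both runs. Concatenate the observations into $\rmY(\rvh)$ and $\rmY^\star$, and define the empirical objective and the risk by
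\begin{equation*}
L_n(\rvh)=\frac1T\|\rmY(\rvh)-\rmY^\star\|^2,\qquad L^\star(\rvh)=\E L_n(\rvh).
\end{equation*}
The task is to estimate $\rvh^\star$ by minimizing $L_n$ over $\gH$.
\end{problem}

The quantities $T$, $r_t$, $\sigma_t$, $\gH$ and $d$ are fixed. The function $L^\star$ may depend on $n$.

\section{Main Results}\label{sec:main}

\subsection{Preliminary}\label{sec:prelim}

For a vector $s=(s_1,\dots,s_n)$ of node states, write $\|s\|_{\max}=\max_i\|s_i\|$.

\begin{assum}[Dynamics]\label{as:dyn}
There are constants $L_X,L_T,L_{\mathrm{par}}$, independent of $n$, such that almost surely, for all $\rvh,\rvh'\in\gH$ and $t\in[0,T]$,
\begin{align*}
\|\rmS_n(0;\rvh)-\rmS_n(0;\rvh')\|_{\max}&\le L_X\,d(\rvh,\rvh'),\\
\|\mathbf g_n(t,s,\theta(\rvh))-\mathbf g_n(t,s',\theta(\rvh'))\|_{\max}&\le L_T\|s-s'\|_{\max}+L_{\mathrm{par}}\,d(\rvh,\rvh'),
\end{align*}
where $s=\rmS_n(t;\rvh)$ and $s'=\rmS_n(t;\rvh')$.
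\end{assum}

\begin{assum}[Observations and hyperparameter space]\label{as:obs}
Each $\phi_t$ is bounded and Lipschitz on the set of reachable states, with constants independent of $n$. The set $\gH$ is compact.
\end{assum}

\begin{assum}[Estimator]\label{as:alg}
The estimator $\hat\rvh_n$ is a random element of $\gH$ with $L_n(\hat\rvh_n)\le L_n(\rvh^\star)$.
\end{assum}

\begin{assum}[Identifiability]\label{as:id}
For some $n_0$ and every $\epsilon>0$,
\begin{equation*}
\eta(\epsilon)\triangleq\frac12\inf_{n\ge n_0}\ \inf_{d(\rvh,\rvh^\star)\ge\epsilon}\bigl\{L^\star(\rvh)-L^\star(\rvh^\star)\bigr\}>0.
\end{equation*}
\end{assum}

If no $\rvh$ satisfies $d(\rvh,\rvh^\star)\ge\epsilon$, the error event is empty and there is nothing to prove.

\begin{remark}
These conditions are among the hypotheses of \cite[Theorems 1 and 2]{yu}. Assumption \ref{as:dyn} is part of Assumption 7 there. That paper introduces $L_T$ as a bound on the state derivative of $\mathbf g_n$ and uses it as a Lipschitz constant between trajectories, which is the form stated here. Assumption \ref{as:obs} collects the three numbered conditions of those theorems. Assumption \ref{as:alg} holds for every exact minimizer, and Assumption \ref{as:id} is their Assumption 5. Their conditions on densities are not needed.
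\end{remark}

Integrating \eqref{eq:ode} and applying Gronwall's inequality gives
\begin{equation*}
\|\rmS_n(t;\rvh)-\rmS_n(t;\rvh')\|_{\max}\le(L_X+TL_{\mathrm{par}})e^{L_TT}d(\rvh,\rvh').
\end{equation*}
Let $\xi_{t,i}(\rvh)$ be the vector $\phi_t(\rvs_i(t;\rvh))-\phi_t(\rvs_i^\star(t))$ minus its expectation. By the last bound and Assumption \ref{as:obs}, there is a constant $M$, independent of $n$, $t$ and $i$, such that almost surely
\begin{equation}\label{eq:lip}
\|\xi_{t,i}(\rvh)\|\le M,\qquad
\|\xi_{t,i}(\rvh)-\xi_{t,i}(\rvh')\|\le M\|\rvh-\rvh'\|,\qquad \rvh,\rvh'\in\gH.
\end{equation}
The dynamics play no further role. Define the residual, its mean and its largest fluctuation by
\begin{equation*}
R(\rvh)=\frac{\rmY(\rvh)-\rmY^\star}{\sqrt T},\qquad
m(\rvh)=\E R(\rvh),\qquad
W=\sup_{\rvh\in\gH}\|R(\rvh)-m(\rvh)\|.
\end{equation*}
The supremum is measurable because $R-m$ has continuous paths.

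\begin{lemma}[Residual comparison]\label{le:compare}
Under Assumptions \ref{as:dyn}--\ref{as:alg}, $\E L^\star(\hat\rvh_n)\le5\E W^2$. If Assumption \ref{as:id} also holds, then for every $\epsilon>0$ and $n\ge n_0$,
\begin{equation}\label{eq:markov}
\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)\le\frac{5\,\E W^2}{2\eta(\epsilon)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $L_n=\|R\|^2$. Also $m(\rvh^\star)=0$, because the two runs have the same law at $\rvh^\star$ and the noise is centered. Hence
\begin{equation*}
\|m(\hat\rvh_n)\|\le\|R(\hat\rvh_n)\|+W\le\|R(\rvh^\star)\|+W\le2W.
\end{equation*}
For every deterministic $\rvh$,
\begin{equation*}
L^\star(\rvh)=\|m(\rvh)\|^2+\E\|R(\rvh)-m(\rvh)\|^2\le\|m(\rvh)\|^2+\E W^2.
\end{equation*}
Evaluating the two outer expressions at $\hat\rvh_n$ gives $L^\star(\hat\rvh_n)\le4W^2+\E W^2$, and the first claim follows. On the event in \eqref{eq:markov} we have $L^\star(\hat\rvh_n)\ge L^\star(\rvh^\star)+2\eta(\epsilon)\ge2\eta(\epsilon)$, so Markov's inequality gives the second claim.
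\end{proof}

\subsection{Second Moment of the Residual Fluctuation}\label{sec:moment}

For two $\sigma$-fields $\mathscr A$ and $\mathscr B$, the coefficient $\beta(\mathscr A,\mathscr B)$ is the total variation distance $\sup_C|P(C)-Q(C)|$ between their joint law $P$ and the product $Q$ of their marginal laws. Thus the integrals of a function bounded by $c$ with respect to $P$ and $Q$ differ by at most $2c\,\beta(\mathscr A,\mathscr B)$.

\begin{defn}[Average mixing coefficient]\label{def:beta}
Let $\cF_{t,i}$ be the $\sigma$-field generated by $\rvs_i^\star(t)$ and $\{\rvs_i(t;\rvh):\rvh\in\gH\}$. Put $\beta_{n,0}=1$ and
\begin{equation*}
\beta_{n,k}=\max_{1\le t\le T}\ \max_{1\le i\le n}\ \beta\Bigl(\cF_{t,i},\bigvee_{j:\,|j-i|\ge k}\cF_{t,j}\Bigr)\quad(1\le k<n),
\qquad
v_n=\frac1n\sum_{k=0}^{n-1}\beta_{n,k},
\end{equation*}
where $t$ runs over the observation times and an empty join is the trivial $\sigma$-field. Note that $v_n\ge1/n$.
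\end{defn}

The next lemma is the only step that involves the dependence between nodes.

\begin{lemma}[Second moment in $\ell_p$]\label{le:moment}
Fix an observation time $t$ and a real number $p>2$. Let $X_1,\dots,X_n$ be centered random vectors in $\R^N$ such that $X_i$ is $\cF_{t,i}$-measurable and $\|X_i\|_p\le b$ almost surely. Then
\begin{equation*}
\E\Bigl\|\frac1n\sum_{i=1}^nX_i\Bigr\|_p^2\le8pb^2v_n.
\end{equation*}
\end{lemma}

\begin{proof}
Let $q=p/(p-1)$. Define $J(0)=0$ and $J(x)=\|x\|_p^{2-p}\,(|x_a|^{p-2}x_a)_{a\le N}$ for $x\ne0$. Then $\langle x,J(x)\rangle=\|x\|_p^2$ and $\|J(x)\|_q=\|x\|_p$. The map $J$ is continuous, and it is $C^1$ away from the origin. When $\|x\|_p=1$,
\begin{equation*}
\langle u,DJ(x)w\rangle=(p-1)\sum_{a}|x_a|^{p-2}u_aw_a-(p-2)\langle u,J(x)\rangle\langle w,J(x)\rangle,
\end{equation*}
which is at most $2p\|u\|_p\|w\|_p$ in absolute value by H\"older's inequality. The same bound holds at every $x\ne0$, since $DJ(cx)=DJ(x)$ for $c>0$. A segment with distinct endpoints meets the origin at most once, so integration along it gives
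\begin{equation}\label{eq:J}
\|J(x)-J(y)\|_q\le2p\|x-y\|_p.
\end{equation}

Put $S=\sum_jX_j$ and $S_{i,k}=\sum_{j:\,|j-i|\ge k}X_j$. Since $S_{i,0}=S$ and $S_{i,n}=0$,
\begin{equation}\label{eq:telescope}
\|S\|_p^2=\sum_{i=1}^n\langle X_i,J(S)\rangle=\sum_{i=1}^n\sum_{k=0}^{n-1}\langle X_i,V_{i,k}\rangle,
\qquad V_{i,k}=J(S_{i,k})-J(S_{i,k+1}).
\end{equation}
At most two nodes lie at distance $k$ from $i$, so \eqref{eq:J} gives $\|V_{i,k}\|_q\le4pb$. The inner product is therefore bounded by $4pb^2$, both under the joint law of $(X_i,V_{i,k})$ and under the product of their laws. Its mean under the product law is zero, because $\E X_i=0$. Since $V_{i,k}$ depends only on nodes at distance at least $k$ from $i$, we obtain
\begin{equation*}
\E\langle X_i,V_{i,k}\rangle\le8pb^2\beta_{n,k}.
\end{equation*}
This includes $k=0$, where $\beta_{n,0}=1$. Summing in \eqref{eq:telescope} and dividing by $n^2$ proves the lemma.
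\end{proof}

\begin{lemma}[Uniform fluctuation]\label{le:W}
Under Assumptions \ref{as:dyn} and \ref{as:obs}, there is a constant $C_1$, independent of $n$, such that
\begin{equation*}
\E W^2\le C_1v_n\log(en).
\end{equation*}
\end{lemma}

\begin{proof}
Tile $\R^h$ by cubes of diameter $1/n$, and choose a point of $\gH$ in each cube that meets $\gH$. This gives a $1/n$-net $\gN\subset\gH$ with $N\le(Kn)^h$ points, where $K\ge1$ depends only on $\gH$. Set $p=3+\log N$, so that $N^{1/p}\le e$.

Fix $t$ and a coordinate $\ell\le r_t$. Write $\xi_{t,i,\ell}$ for that coordinate of $\xi_{t,i}$, and use a bar for an average over $i$. By \eqref{eq:lip}, the vectors $X_i=(\xi_{t,i,\ell}(\rvh))_{\rvh\in\gN}$ satisfy
\begin{equation*}
\|X_i\|_p\le eM,\qquad\sup_{\rvh\in\gH}|\bar\xi_{t,\ell}(\rvh)|\le\|\bar X\|_p+\frac Mn.
\end{equation*}
Lemma \ref{le:moment} thus gives $\E\sup_{\rvh}\bar\xi_{t,\ell}(\rvh)^2\le16e^2M^2pv_n+2M^2/n^2$. The time-$t$ block of $R(\rvh)-m(\rvh)$ is $(\bar\xi_t(\rvh)-\bar\omega_t)/\sqrt T$, and $\E\|\bar\omega_t\|^2=r_t\sigma_t^2/n$. Hence
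\begin{equation}\label{eq:assemble}
\E W^2\le\frac2T\sum_{t=1}^T\Bigl\{\sum_{\ell=1}^{r_t}\E\sup_{\rvh\in\gH}\bar\xi_{t,\ell}(\rvh)^2+\frac{r_t\sigma_t^2}{n}\Bigr\}.
\end{equation}
The claim follows from $p\le3+h\log(Kn)$ and $1/n\le v_n$.
\end{proof}

Together, Lemmas \ref{le:compare} and \ref{le:W} show that under Assumptions \ref{as:dyn}--\ref{as:id}, for every $\epsilon>0$ and $n\ge n_0$,
\begin{equation}\label{eq:master}
\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)\le\frac{5C_1}{2\eta(\epsilon)}\,v_n\log(en).
\end{equation}
It remains only to evaluate $v_n$.

\subsection{Estimation with Independent Nodes}\label{sec:ind}

In the independent setting of \cite{yu}, the $\sigma$-fields $\cF_{t,1},\dots,\cF_{t,n}$ are independent at each observation time. The following statement contains \cite[Theorem 1]{yu}.

\begin{thm}[Error probability for independent nodes]\label{thm:ind}
In Problem \ref{prob}, let Assumptions \ref{as:dyn}--\ref{as:id} hold and let the nodes be independent in this sense. Then, for every $\epsilon>0$ and $n\ge n_0$,
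\begin{equation*}
\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)\le\frac{5C_1\log(en)}{2\eta(\epsilon)\,n}\le\frac{5C_1}{\eta(\epsilon)\sqrt n}.
\end{equation*}
\end{thm}

\begin{proof}
Here $\beta_{n,k}=0$ for $k\ge1$, so $v_n=1/n$. Apply \eqref{eq:master} and $\log(en)\le2\sqrt n$.
\end{proof}

\subsection{Estimation with Weakly-Dependent Nodes}\label{sec:wd}

The mixing condition in \cite[Assumption 6]{yu} compares a block of one or two nodes with any set of nodes at distance at least $k$ from it. We need only the one-node case, and only at the observation times.

\begin{assum}[Polynomial mixing]\label{as:mix}
There are constants $C_\beta<\infty$ and $\lambda>0$ such that $\beta_{n,k}\le C_\beta k^{-\lambda}$ whenever $1\le k<n$.
\end{assum}

Put $\kappa_n=n^{-1}\sum_{k=1}^nk^{-\lambda}$. This quantity has order $n^{-\lambda}$ for $\lambda<1$, order $n^{-1}\log(en)$ for $\lambda=1$, and order $n^{-1}$ for $\lambda>1$.

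\begin{thm}[Error probability for weakly-dependent nodes]\label{thm:wd}
In Problem \ref{prob}, let Assumptions \ref{as:dyn}--\ref{as:mix} hold. There are constants $C_2$ and $C_{\mathrm{WD}}$, independent of $n$ and $\epsilon$, such that for every $\epsilon>0$ and $n\ge n_0$,
\begin{equation}\label{eq:wd}
\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)\le\frac{C_2}{\eta(\epsilon)}\,\kappa_n\log(en)\le\frac{C_{\mathrm{WD}}}{\eta(\epsilon)}\,n^{-\lambda/(1+2\lambda)}.
\end{equation}
\end{thm}

The outer inequality in \eqref{eq:wd} is \cite[Theorem 2]{yu}. As in that theorem, the node laws may differ and the dependence across time is arbitrary.

\begin{proof}
Assumption \ref{as:mix} gives $v_n\le(1+C_\beta)\kappa_n$, so \eqref{eq:master} yields the first inequality. For the second, let $\gamma=\lambda/(1+\lambda)$. Since $\gamma<\min(\lambda,1)$,
\begin{equation*}
\kappa_n\le\frac1n\sum_{k=1}^nk^{-\gamma}\le\frac{n^{-\gamma}}{1-\gamma}.
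\end{equation*}
Since $\gamma>\lambda/(1+2\lambda)$, the product $n^{-\gamma}\log(en)$ is at most a constant times $n^{-\lambda/(1+2\lambda)}$.
\end{proof}

A confidence radius follows under the growth conditions of \cite{yu}, by the same localization as in that paper.

\begin{coro}[Nonasymptotic confidence radius]\label{coro:radius}
Let Assumptions \ref{as:dyn}--\ref{as:alg} hold. Suppose that there are $c,r_0,\Gamma>0$ and $\alpha\ge1$ such that, for all $n\ge n_0$,
\begin{equation*}
L^\star(\rvh)-L^\star(\rvh^\star)\ge
\begin{cases}
c\,d(\rvh,\rvh^\star)^\alpha,&d(\rvh,\rvh^\star)<r_0,\\
\Gamma,&d(\rvh,\rvh^\star)\ge r_0.
\end{cases}
\end{equation*}
Let $A_n\ge5C_1v_n\log(en)$. If $n\ge n_0$, $0<\rho<1$ and $A_n/\rho<\Gamma$, then with probability at least $1-\rho$,
\begin{equation*}
d(\hat\rvh_n,\rvh^\star)\le\Bigl(\frac{A_n}{c\rho}\Bigr)^{1/\alpha}.
\end{equation*}
\end{coro}

\begin{proof}
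By Lemmas \ref{le:compare} and \ref{le:W} and Markov's inequality, $L^\star(\hat\rvh_n)\le A_n/\rho$ with probability at least $1-\rho$. On this event $L^\star(\hat\rvh_n)-L^\star(\rvh^\star)\le A_n/\rho<\Gamma$. Hence $d(\hat\rvh_n,\rvh^\star)<r_0$, and so $c\,d(\hat\rvh_n,\rvh^\star)^\alpha\le A_n/\rho$.
\end{proof}

One may take $A_n$ to be a constant multiple of $n^{-1/2}$ for independent nodes, and of $n^{-\lambda/(1+2\lambda)}$ under Assumption \ref{as:mix}. These choices recover \cite[Corollaries 1 and 2]{yu}, up to the values of the constants. The smallest permitted $A_n$ gives more. For $\alpha=2$, with independent nodes or $\lambda>1$, the radius has order $\sqrt{\log(en)/n}$. The radius in \cite{yu} has order $n^{-1/4}$ for independent nodes, a loss that its authors discuss in their Appendix G.

\section{Conclusion}\label{sec:conclusion}

The scaling guarantee of \cite{yu} follows from the risk bound $\E L^\star(\hat\rvh_n)\le5\E W^2$ and the identity \eqref{eq:telescope}, applied on one grid. Working with the residual removes the sum over pairs, and with it the matchings, the coloring and the two-node mixing condition. The identity removes the coupling and the choice of a separation gap. Dependence enters only through the average mixing coefficient $v_n$, so one argument serves both independent and weakly-dependent nodes.

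\appendices

\section{Removal of the Logarithmic Factor}\label{app:log}

The logarithm in Lemma \ref{le:W} comes from using one grid. It disappears if Lemma \ref{le:moment} is applied to the increments between successive grids, which is the classical chaining idea.

\begin{props}\label{prop:nolog}
Under Assumptions \ref{as:dyn} and \ref{as:obs}, $\E W^2\le C_1'v_n$ with $C_1'$ independent of $n$. Consequently, after a change of constants, the factor $\log(en)$ can be deleted from \eqref{eq:master}, Theorems \ref{thm:ind} and \ref{thm:wd}, and Corollary \ref{coro:radius}.
\end{props}

\begin{proof}
For $0\le j\le n$, let $\gN_j\subset\gH$ be a $2^{-j}$-net with at most $(K2^j)^h$ points, and let $\pi_j:\gH\to\gN_j$ be a nearest-point map. For $f:\gH\to\R$, let $\Lambda f$ be the vector with coordinates
\begin{equation*}
f(x)\quad(x\in\gN_0),\qquad 2^{j/2}\{f(x)-f(\pi_{j-1}x)\}\quad(x\in\gN_j,\ 1\le j\le n).
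\end{equation*}
Suppose that $f$ is bounded by $M$ and $M$-Lipschitz. The coordinates at level $j$ are then at most $2M2^{-j/2}$ in absolute value. For $p=2h+2$, this gives
\begin{equation*}
\|\Lambda f\|_p^p\le(2M)^pK^h\sum_{j\ge0}2^{jh-j(h+1)}=2K^h(2M)^p.
\end{equation*}
Given $\rvh\in\gH$, put $x_n=\pi_n\rvh$ and $x_{j-1}=\pi_{j-1}x_j$. Summing the increments along these points gives
\begin{equation*}
|f(\rvh)|\le M2^{-n}+\sum_{j=0}^n2^{-j/2}\|\Lambda f\|_p\le\frac Mn+4\|\Lambda f\|_p.
\end{equation*}
Since $\Lambda$ is linear, Lemma \ref{le:moment} applies to $X_i=\Lambda\xi_{t,i,\ell}$, with $p$ and $b$ independent of $n$. The last display, for $f=\bar\xi_{t,\ell}$, then gives $\E\sup_{\rvh}\bar\xi_{t,\ell}(\rvh)^2\le Cv_n$. Substitute this into \eqref{eq:assemble}.
\end{proof}

\section{Sharpness of the Exponent}\label{app:sharp}

The following example is a bounded, dependent variant of the location model in \cite[Appendix G]{yu}.

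\begin{props}\label{prop:sharp}
For every $\lambda>0$, there are a system satisfying Assumptions \ref{as:dyn}--\ref{as:mix} and a constant $c_0>0$ such that the exact minimizer satisfies, for all large $n$,
\begin{equation*}
\sup_{0<\epsilon\le1}\eta(\epsilon)\,\gP\bigl(d(\hat\rvh_n,\rvh^\star)\ge\epsilon\bigr)\ge c_0\,n^{-\min(\lambda,1)}.
\end{equation*}
\end{props}

\begin{proof}
Take $T=1$, $\gH=[-1,1]$ with its usual metric, $\rvh^\star=0$, $\mathbf g_n=0$ and $\phi_1(s)=s$. Let $\rvs_i(t;\rvh)=\rvh+Z_i$ with $Z_i=\tau_i+U_i$. The $U_i$ are independent with density $(1-|u|)_+$, and they are independent of the signs $\tau_i$. With probability $\delta_n=n^{-\lambda}/2$ the run is \emph{synchronized}, meaning that all the $\tau_i$ equal one uniform random sign. Otherwise the $\tau_i$ are independent uniform signs. The recorded run uses an independent copy $(Z_i^\star)$.

Assumptions \ref{as:dyn}--\ref{as:alg} clearly hold. The law of $(Z_i,Z_i^\star)_{i\le n}$ is within total variation distance $2\delta_n$ of a law under which the nodes are independent. Comparing the joint law of two disjoint blocks, and each of its two marginals, with their counterparts under that law gives $\beta_{n,k}\le6\delta_n\le3k^{-\lambda}$. This is Assumption \ref{as:mix}.

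Let $D_n=\bar Z^\star+\bar\omega_1-\bar Z$, which is centered. Then $L_n(\rvh)=(\rvh-D_n)^2$ and $L^\star(\rvh)=\rvh^2+\E D_n^2$. Thus Assumption \ref{as:id} holds, with $\eta(\epsilon)=\epsilon^2/2$ for $\epsilon\le1$. The minimizer is the projection of $D_n$ onto $[-1,1]$, so for $\epsilon\le1$ we have $|\hat\rvh_n|\ge\epsilon$ exactly when $|D_n|\ge\epsilon$.

With probability at least $n^{-\lambda}/4$, only the recorded run is synchronized. Conditionally on this event, $|D_n|\to1$ in probability by the law of large numbers. The choice $\epsilon=1/2$ therefore gives a lower bound of order $n^{-\lambda}$. With probability at least $1/4$, neither run is synchronized. Conditionally on that event, $\sqrt n\,D_n$ has a nondegenerate normal limit. The choice $\epsilon=n^{-1/2}$ therefore gives a lower bound of order $n^{-1}$.
\end{proof}

For $\lambda\ne1$, Propositions \ref{prop:nolog} and \ref{prop:sharp} show that $n^{-\min(\lambda,1)}$ is the best rate in a bound of the form \eqref{eq:target}. For $\lambda=1$, our upper and lower bounds differ by a factor $\log(en)$.

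\end{document}
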